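\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ALCF}{\ensuremath{\mathcal{ALCF}}}
\newcommand{\ALCFI}{\ensuremath{\mathcal{ALCFI}}}
\newcommand{\PTime}{\textnormal{\textsc{PTime}}}
\newcommand{\NP}{\textnormal{\textsc{NP}}}
\newcommand{\coNP}{\textnormal{\textsc{coNP}}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\eval}{\mathsf{eval}}
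\newcommand{\Spec}{\mathsf{Spec}}
\newcommand{\acc}{\mathsf{acc}}

\title{The Data Complexities of \ALCF\ Ontologies Are the\\
$\Sigma^0_2$ Ideals of Polynomial Time Turing Degrees in \textsc{coNP}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz and Wolter measure the data complexity of a description logic TBox by quantifying over all queries. We determine which complexities arise in this way for \ALCF\ and \ALCFI. Under polynomial time Turing reductions, they are exactly the ideals of \coNP\ that have a $\Sigma^0_2$ index set. Unless $\PTime=\NP$, some \ALCF-TBox has no hardest query. We also construct a single \ALCF-TBox for which all positive existential queries are rewritable into Datalog with inequalities, but a path query of length $k$ requires $\Omega(k)$ variables in some rule and, under the Exponential Time Hypothesis, time $n^{\Omega(k)}$. Every tractable \ALCI-TBox, in contrast, has one exponent for all tree-shaped queries with one answer variable. Finally, rewritability of \ALCF-TBoxes into (monadic) Datalog with inequalities is $\Pi^0_3$-complete, and so is \PTime\ query evaluation unless $\PTime=\NP$. All lower bounds hold for materializable TBoxes of depth three.
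\end{abstract}

\section{Introduction}

An ontology is often written before the queries that will be posed over it are known. For this reason, Lutz and Wolter \cite{LW17} proposed to study data complexity on the \emph{level of TBoxes}. A TBox is tractable if every query can be evaluated in \PTime\ w.r.t.\ it, and it is \coNP-hard if some query is \coNP-hard. They proved that one of the two cases applies to every \ALCI-TBox and to every \ALCFI-TBox of depth one. For \ALCF, they showed that every problem in \coNP\ is the complexity of some TBox and that, unless $\PTime=\NP$, tractability is undecidable.

In this approach, a TBox stands for an infinite family of decision problems. In the results just mentioned, however, one member of the family describes all of it. This is true even of the non-dichotomy theorem, whose TBoxes come with a query to which all other queries reduce. One may therefore hope for stronger theorems. Does every TBox have a hardest query? Does a tractable TBox have a polynomial that bounds, up to a query-dependent factor, the evaluation time of all tree-shaped queries, as Horn TBoxes do? Can tractability be certified by a single algorithm, as it can for a single query?

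The aim of this paper is to show that functional roles rule out all three improvements, under standard assumptions, and to describe exactly what can happen instead. We obtain the following results.

\medskip\noindent
1. Let the \emph{spectrum} of a TBox be the class of problems in \coNP\ that are polynomial time Turing reducible to the evaluation of some positive existential query w.r.t.\ it. The spectra of \ALCF-TBoxes, and also those of \ALCFI-TBoxes, are exactly the ideals of \coNP\ with a $\Sigma^0_2$ index set.

\medskip\noindent
The non-dichotomy theorem of \cite{LW17} realizes the principal ideals. Our result says that closure under joins and an obvious bound on definability are the only constraints on the complexity of a TBox. Unless $\PTime=\NP$, there is a TBox for which every query is strictly easier than some path query.

\medskip\noindent
2. There is an \ALCF-TBox that is Datalog$^{\neq}$-rewritable, and thus tractable, such that every Datalog$^{\neq}$-rewriting of the path query $q_k$ of length $k$ has a rule with $\Omega(k)$ variables. Under the Exponential Time Hypothesis (ETH), evaluating $q_k$ takes time $n^{\Omega(k)}$ on ABoxes of size $n$.

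\medskip\noindent
The first bound is unconditional. Thus a fixed tractable TBox can make paths behave like cliques. We complement this by showing that functional roles are necessary for the second bound.

\medskip\noindent
3. For every tractable \ALCI-TBox, there are a constant $c$ and a computable function $f$ such that every tree-shaped query $q$ with one answer variable can be evaluated in time $f(q)\cdot n^c$.

\medskip\noindent
Our last result gives the exact degrees of problems shown undecidable in \cite{LW17}.

\medskip\noindent
4. For \ALCF-TBoxes, Datalog$^{\neq}$-rewritability and monadic Datalog$^{\neq}$-rewritability are $\Pi^0_3$-complete. If $\PTime\neq\NP$, then tractability is $\Pi^0_3$-complete and \coNP-hardness is $\Sigma^0_2$-complete.

\medskip\noindent
For a single query, rewritability and tractability are $\Sigma^0_2$ properties. So the quantifier over queries cannot be replaced by any computable finite set of test queries.

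The lower bounds all come from one construction, which we call \emph{shielding}. The TBox runs a computation that queries cannot observe. If the computation accepts, the TBox generates an infinite path. The input of the computation is itself a path in the ABox, and it is placed so that an input beginning with $k$ ones looks like the first $k$ steps of the infinite path. On such inputs, queries with at most $k$ variables learn nothing about the outcome. Longer queries thus gain access to more and more of a given \coNP\ problem.

\subsection*{Related Work}

The closest work is \cite{LW17}. We use its technique for hiding concept names and its simulation of inverse roles on grids. The detection of cycles by guessed colors, also used there, comes from \cite{BBLW16}. Hernich et al.\ \cite{HLPW17} extend the analysis on the level of TBoxes to guarded logics and prove non-dichotomy and undecidability for further languages. The complexity of a TBox together with a single query is studied in \cite{BtCLW14}. To our knowledge, the earlier lower bounds give neither a TBox without a hardest query nor hardness beyond the halting problem and its complement for the TBox properties in Point~4.

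For the Horn logic $\mathcal{ELHI}_\bot$, evaluating queries of bounded treewidth is fixed-parameter tractable in the size of the TBox and the query \cite{BFLP19}. The parameterized lower bounds for tree-shaped queries in \cite{BKK17} concern other parameters, such as the depth of the chase and the number of leaves, with the TBox as part of the input. Zhang et al.\ \cite{ZZY20} use path queries of growing length to index a diagonalization against abstractly defined ontology languages. Our diagonalizations use the delay technique of Ladner \cite{Lad75}.

\section{Preliminaries}

We use the standard syntax and semantics of description logics, as in \cite{LW17}. An \ALC-TBox is a finite set of concept inclusions (CIs) between concepts built with $\top,\bot,\neg,\sqcap,\sqcup,\exists r,\forall r$. The letter $\mathcal I$ adds inverse roles and $\mathcal F$ adds assertions $\mathsf{func}(r)$. A TBox has \emph{depth} $d$ if its quantifiers are nested at most $d$ times. An \emph{ABox} $\Amc$ is a finite non-empty set of assertions $A(a)$ and $r(a,b)$ with individuals $\Ind(\Amc)$. We make the standard name assumption and also view ABoxes as interpretations. ABoxes and queries may use all concept and role names, including those that we introduce for technical purposes.

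A \emph{positive existential query (PEQ)} is built from atoms with $\wedge,\vee,\exists$. It is a \emph{$k$-PEQ} if it has at most $k$ variables after the bound variables have been renamed apart. An answer to a $k$-PEQ is then witnessed by a subinterpretation with at most $k$ elements. A \emph{CQ} is a PEQ without disjunction. An \emph{ELIQ} is a concept built from $\top$ and concept names with $\sqcap,\exists r,\exists r^-$, viewed as a tree-shaped CQ with one answer variable. An \emph{ELQ} is an ELIQ without inverse roles. We fix role names $r,x$ and a concept name $X$, and define the \emph{path queries} as the ELQs
\[
 q_k=\exists r.E_k,\qquad\text{where } E_1=X \text{ and } E_{k+1}=X\sqcap\exists x.E_k .
\]

We write $\Tmc,\Amc\models q(\vec a)$ if $q(\vec a)$ holds in all models of $\Tmc$ and $\Amc$. The problem to decide this, given $\Amc$ and $\vec a$ from $\Ind(\Amc)$, is denoted $\eval(\Tmc,q)$. A TBox $\Tmc$ is \emph{tractable} if $\eval(\Tmc,q)\in\PTime$ for all PEQs $q$, and \emph{\coNP-hard} if $\eval(\Tmc,q)$ is \coNP-hard for some PEQ $q$. It is \emph{materializable} if for every ABox $\Amc$ consistent with $\Tmc$, some model of $\Tmc$ and $\Amc$ satisfies exactly those $q(\vec a)$ with $\Tmc,\Amc\models q(\vec a)$. Such a model is a \emph{materialization}.

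A \emph{rewriting} of $(\Tmc,q)$ is a database query that returns, on every ABox $\Amc$, the tuples $\vec a$ with $\Tmc,\Amc\models q(\vec a)$. Its variables range over $\Ind(\Amc)$. We consider three languages of increasing expressive power: UCQ$^{\neq}$ (positive existential formulas with $=$ and $\neq$), monadic Datalog$^{\neq}$, and Datalog$^{\neq}$. A TBox is \emph{rewritable} into a language if $(\Tmc,q)$ has a rewriting in it for all PEQs $q$. The following results are used throughout.

\begin{fact}[\cite{GLHS08}]\label{f:dec}
It is decidable whether $\Tmc,\Amc\models q(\vec a)$, given an \ALCFI-TBox $\Tmc$, an ABox $\Amc$, a PEQ $q$, and $\vec a$. Each problem $\eval(\Tmc,q)$ is in \coNP.
\end{fact}

\begin{fact}[\cite{LW17}]\label{f:mat}
If an \ALCFI-TBox $\Tmc$ is not materializable, then $\eval(\Tmc,q)$ is \coNP-hard for some ELIQ $q$.
\end{fact}

\begin{fact}[\cite{Raz85,AB87}]\label{f:clique}
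For every fixed $s\geq3$ and all sufficiently large $m$, every monotone circuit of fan-in two that decides whether a graph with $m$ vertices has a clique of size $s$ has at least $m^{s-1}$ gates.
\end{fact}

We write $\leq_T$ for polynomial time Turing reducibility and $\oplus$ for the join (marked union) of languages. A \emph{clocked} machine is one that comes with an explicit polynomial time bound.

\section{Shielding}\label{s:shield}

This section contains the construction on which all our lower bounds rest. For binary words of equal length, $w\leq w'$ is meant bitwise. A language $L\subseteq\{0,1\}^+$ is \emph{monotone} if $w\in L$ and $w\leq w'$ imply $w'\in L$. For $k\geq1$, let
\[
 L_k=\{w\in L\mid w\text{ does not begin with }1^k\}.
\]

\begin{theorem}[Shielding]\label{t:main}
For every monotone $L\in\coNP$, there are a materializable \ALCF-TBox $\Tmc_L$ of depth three and ABoxes $\Amc_w$, $w\in\{0,1\}^+$, with an individual $a_0$ such that for all $k\geq1$:
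\begin{enumerate}
\item $\Tmc_L,\Amc_w\models q_k(a_0)$ iff $w\in L$ or $w$ begins with $1^k$;
\item $\eval(\Tmc_L,q)\leq_T L_k$ for every $k$-PEQ $q$;
\item if $L_k$ is finite, then $(\Tmc_L,q)$ has a UCQ$^{\neq}$-rewriting for every $k$-PEQ $q$.
\end{enumerate}
The ABox $\Amc_w$ is computable from $w$ in polynomial time. For $|w|=n$, it has the form $\Amc_{0^n}\cup\{X(c_i)\mid w_i=1\}$ with $c_1,\dots,c_n\in\Ind(\Amc_{0^n})$. The TBox $\Tmc_L$ is computable from a clocked nondeterministic machine for the complement of $L$.
\end{theorem}

Fix such an $L$. We first build a TBox $\Tmc_0$ that decides $L$ on grids, then hide its auxiliary concept names, and finally analyze what a $k$-PEQ can observe.

\subsection{Computations on Grids}

It is convenient to present $L$ by a cellular automaton. Let $\Gamma\supseteq\{0,1\}^2$ be a finite alphabet, $\#\notin\Gamma$, and $\delta:(\Gamma\cup\{\#\})\times\Gamma\times(\Gamma\cup\{\#\})\to\Gamma$. For $u,z\in\{0,1\}^\ell$, $1\leq i\leq\ell$, and $j\geq0$, put $f_{u,z}(0,j)=f_{u,z}(\ell+1,j)=\#$ and
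\[
 f_{u,z}(i,0)=(u_i,z_i),\qquad
 f_{u,z}(i,j+1)=\delta\big(f_{u,z}(i-1,j),f_{u,z}(i,j),f_{u,z}(i+1,j)\big).
\]

\begin{lemma}\label{l:ca}
One can compute $\Gamma$, $\delta$, a symbol $\acc\in\Gamma$, and strictly increasing polynomials $p,t$ with $p(n)>n$ such that the following are equivalent for all $\ell\geq1$, $h\geq0$, and $u\in\{0,1\}^\ell$:
\begin{enumerate}
\item $f_{u,z}(1,h)=\acc$ for all $z\in\{0,1\}^\ell$;
\item there is an $n\geq1$ with $\ell=p(n)$, $h=t(n)$, and $u_1\cdots u_n\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a polynomial $p_0$ and a deterministic polynomial time machine $V$ such that $w\in L$ iff $V$ accepts $(w,z)$ for all $z$ of length $p_0(|w|)$. Let $p(n)$ exceed $n$, $p_0(n)$, and the running time of $V$ on these inputs for $|w|=n$. A machine whose tape has $\ell$ cells, several tracks, and marked ends can check in polynomial time that $\ell=p(n)$ for some $n\geq1$ and that $V$ accepts $(u_1\cdots u_n,z_1\cdots z_{p_0(n)})$. Let $\ell^d$ bound its running time for $\ell\geq2$.

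In its first step, the automaton marks the ends and creates a head on the first cell. The head makes round trips of exactly $2\ell$ steps. In each trip it simulates one step of the machine and advances a counter with $d$ digits in base $\ell$, stored as $d$ markers. After $\ell^d$ trips, and only if the check succeeded, the first cell shows $\acc$ for a single step. The time at which this happens is a polynomial in $\ell$, which gives $t$. For $\ell=1$, the symbol $\acc$ is never shown.
\end{proof}

Let $\Lambda=\{x,y,\hat x,\hat y\}$ be a set of role names, with a concept name $B_\rho$ for each $\rho\in\Lambda$. The ABox $\Gmc_{\ell,h}$ has the individuals $(i,j)$ with $1\leq i\leq\ell$ and $0\leq j\leq h$. It has $x$-edges from $(i,j)$ to $(i+1,j)$ and $y$-edges from $(i,j)$ to $(i,j+1)$. The $\hat x$- and $\hat y$-edges are their converses. It contains the border assertion $B_\rho(c)$ whenever $c$ has no $\rho$-successor.

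An ABox $\Amc$ is \emph{legal} if, for each $\rho\in\Lambda$, every individual has at most one $\rho$-successor, and has none if it is in $B_\rho$. In a legal ABox, $a\pi$ denotes the individual reached from $a$ along $\pi\in\Lambda^*$, if there is one. A \emph{grid} in $\Amc$ is a homomorphism $g$ from some $\Gmc_{\ell,h}$ to $\Amc$. Its \emph{origin} is $g(1,0)$.

\begin{lemma}\label{l:rigid}
Let $g$ be a grid in a legal ABox. Then $g$ is injective. All $\Lambda$-edges that start in its image, and all border assertions on its image, are images of assertions in $\Gmc_{\ell,h}$. Distinct grids have disjoint images.
\end{lemma}

\begin{proof}
If $c$ has a $\rho$-successor $c'$, then $g(c')$ is the only $\rho$-successor of $g(c)$, and $g(c)$ is not in $B_\rho$. Otherwise $g(c)$ is in $B_\rho$ and has no $\rho$-successor. This is the second statement. It follows that the maximal $x$-, $\hat x$-, $y$-, and $\hat y$-paths from $g(i,j)$ have lengths $\ell-i$, $i-1$, $h-j$, and $j$. So any element of the image determines its coordinates, the dimensions of the grid, and, by following edges, all of $g$.
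\end{proof}

We say that $b$ has \emph{input} $w\in\{0,1\}^n$ if $b$ is the origin of a grid $g$ with $\ell=p(n)$ and $h=t(n)$, and $w_i=1$ iff $X(g(i,0))\in\Amc$, for $1\leq i\leq n$. An individual has at most one input, and this can be found in polynomial time. For a language $K$, let
\[
 R_K(\Amc)=\{a\mid r(a,b)\in\Amc\text{ for some $b$ that has an input in }K\}.
\]

We now define $\Tmc_0$. The roles in $\Lambda\cup\{r\}$ and the concept names $X$ and $B_\rho$ are called \emph{visible}. All other concept names in $\Tmc_0$ are \emph{auxiliary}.

\medskip\noindent
(T1) \emph{Legality.} For all $\rho\in\Lambda$, include $\mathsf{func}(\rho)$ and $B_\rho\sqsubseteq\forall\rho.\bot$.

\medskip\noindent
(T2) \emph{Cycles.} For each $\pi\in\{x\hat x,\ \hat xx,\ y\hat y,\ \hat yy,\ xy\hat x\hat y\}$ and each of the four concepts $D=D_1\sqcap D_2$ with $D_i\in\{Z_{\pi,i},\neg Z_{\pi,i}\}$, include
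\[
 D\sqcap\exists\pi.D\sqsubseteq I_\pi ,
\]
where $\exists\pi$ abbreviates a sequence of existential restrictions.

\medskip\noindent
(T3) \emph{Grids.} With $Q=I_{xy\hat x\hat y}\sqcap\exists x.\exists y.(I_{\hat xx}\sqcap\exists\hat x.I_{\hat yy})$, include
\begin{align*}
 B_x\sqcap B_y&\sqsubseteq Y\\
 B_y\sqcap I_{x\hat x}\sqcap\exists x.(Y\sqcap B_y)&\sqsubseteq Y\\
 B_x\sqcap I_{y\hat y}\sqcap\exists y.(Y\sqcap B_x)&\sqsubseteq Y\\
 I_{x\hat x}\sqcap I_{y\hat y}\sqcap Q\sqcap\exists x.Y\sqcap\exists y.Y&\sqsubseteq Y\\
 B_{\hat y}\sqcap(B_x\sqcup\exists x.\mathsf{Row})&\sqsubseteq\mathsf{Row}\\
 B_{\hat x}\sqcap(B_y\sqcup\exists y.\mathsf{Col})&\sqsubseteq\mathsf{Col}\\
 Y\sqcap\mathsf{Row}\sqcap\mathsf{Col}&\sqsubseteq O.
\end{align*}

\noindent
(T4) \emph{Computation.} Write $A^1=A$ and $A^0=\neg A$. Let $N_{\rho,\#}=B_\rho$ and $N_{\rho,\gamma}=\exists\rho.S_\gamma$ for $\gamma\in\Gamma$. For all $i,j\in\{0,1\}$ and all arguments $(\alpha,\beta,\gamma)$ of $\delta$, include
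\begin{align*}
 B_{\hat y}\sqcap X^i\sqcap Z^j&\sqsubseteq S_{(i,j)}\\
 \exists\hat y.(N_{\hat x,\alpha}\sqcap S_\beta\sqcap N_{x,\gamma})&\sqsubseteq S_{\delta(\alpha,\beta,\gamma)}\\
 (B_y\sqcap S_\acc)\sqcup\exists y.W&\sqsubseteq W.
\end{align*}

\noindent
(T5) \emph{Output.} Include $\exists r.(O\sqcap W)\sqsubseteq\exists r.P$ and $P\sqsubseteq X\sqcap\exists x.P$.

\begin{lemma}\label{l:grid}
Let $\Amc$ be legal. Interpret each $I_\pi$ as $\{a\mid a\pi=a\}$, and $Y,\mathsf{Row},\mathsf{Col},O$ as the least subsets of $\Ind(\Amc)$ that satisfy (T3). Then $O$ is the set of origins of grids in $\Amc$.
\end{lemma}

\begin{proof}
On a grid, $Y$ is derived everywhere, starting from the upper right corner. Also, $\mathsf{Row}$ is derived on the bottom row and $\mathsf{Col}$ on the left column. Hence the origin is in $O$.

For the converse, define \emph{pregrids} like grids, but omit the assertions $B_{\hat x}$ and $B_{\hat y}$ from $\Gmc_{\ell,h}$. A pregrid is determined by its origin, since its dimensions are given by the maximal $x$- and $y$-paths from there. We show by induction on the derivation that every $a\in Y$ is the origin of a pregrid.

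The first CI gives a pregrid with one element. For the second, the pregrid at $ax$ has a single row since $ax$ is in $B_y$. As $a$ is in $B_y$ and $ax\hat x=a$, we can prepend $a$ to that row. The third CI is symmetric. For the fourth, let $c=axy$ and $d=c\hat x$. The concept $Q$ yields $d\hat y=a$, $dx=c$, and $d\hat yy=d$. Thus $ay=d$ and $ayx=c$. The pregrid at $ax$ without its bottom row and the pregrid at $ay$ without its left column both have origin $c$, so they coincide. The pregrids at $ax$ and $ay$ therefore combine with $a$ into a pregrid. The edges incident to $a$ are supplied by $ax\hat x=a=ay\hat y$.

Finally, $\mathsf{Row}(a)$ and $\mathsf{Col}(a)$ supply the missing border assertions along the maximal $x$- and $y$-paths from $a$.
\end{proof}

A \emph{ray at $a$} consists of fresh elements $d_1,d_2,\dots$ with the assertions $r(a,d_1)$, $X(d_i)$, and $x(d_i,d_{i+1})$ for all $i\geq1$. For $R\subseteq\Ind(\Amc)$, let $\Amc[R]$ be $\Amc$ extended by one ray at each $a\in R$.

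\begin{lemma}\label{l:T0}
Let $\Amc$ be legal and $\Jmc=\Amc[R_L(\Amc)]$.
\begin{enumerate}
\item If $\Imc$ is a model of $\Tmc_0$ and of the assertions in $\Amc$ that use visible symbols, then $\Imc$ contains a homomorphic image of a ray at each $a\in R_L(\Amc)$.
\item $\Jmc$ can be turned into a model of $\Tmc_0$ by reinterpreting only auxiliary concept names.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $a\pi=a$ in $\Amc$, then $a\in I_\pi^\Imc$ because $a$ satisfies one of the four concepts $D$ in (T2). By Lemma~\ref{l:grid}, $O^\Imc$ contains all origins. Let $b$ have input $w\in L$, with $|w|=n$ and grid $g$. Let $u$ and $z$ be the words that $X^\Imc$ and $Z^\Imc$ define on the bottom row of $g$. Then $w\leq u_1\cdots u_n$, so $u_1\cdots u_n\in L$ by monotonicity. By induction on $j$, we have $g(i,j)\in S_{f_{u,z}(i,j)}^\Imc$. Lemma~\ref{l:ca} gives $g(1,t(n))\in S_\acc^\Imc$, and thus $b\in W^\Imc$. Now apply (T5).

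(2) We first interpret the auxiliary names on $\Ind(\Amc)$. For each $\pi$, consider the graph with the edges $\{a,a\pi\}$, where $a\pi\neq a$. None of its subgraphs has more edges than vertices, so it is 3-colorable. Encode a proper coloring by $Z_{\pi,1}$ and $Z_{\pi,2}$, and let $I_\pi=\{a\mid a\pi=a\}$. This satisfies (T2).

Next consider a grid $g$ whose origin does not have an input in $L$. Let $u$ be the word that $X$ defines on its bottom row, and let $h$ be its height. By Lemma~\ref{l:ca}, there is a $z$ with $f_{u,z}(1,h)\neq\acc$. Interpret $Z$ on the bottom row according to $z$. By Lemma~\ref{l:rigid}, this can be done for all such grids simultaneously. Let $Z$ be false elsewhere, and interpret $Y,\mathsf{Row},\mathsf{Col},O,S_\gamma,W$ as the least sets that satisfy (T3) and (T4).

For a grid $g$ as above, Lemma~\ref{l:rigid} and induction on $j$ show that $g(i,j)\in S_\gamma$ only if $\gamma=f_{u,z}(i,j)$. The only element of $B_y$ on the $y$-path from its origin is $g(1,h)$. Hence the origin is not in $W$. With Lemma~\ref{l:grid}, it follows that all elements of $O\sqcap W$ have an input in $L$.

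Let $P$ be the set of ray elements, and make all other auxiliary names false on them. Then (T5) holds. The rays are attached by $r$-edges, so they do not affect (T1)--(T4) on $\Ind(\Amc)$. On the rays, $x$ is functional and the left-hand sides of all CIs in (T1)--(T4) are false.
\end{proof}

\subsection{Hiding the Auxiliary Concept Names}

We first bring $\Tmc_0$ to depth one. Write $\forall\rho.C$ as $\neg\exists\rho.\neg C$. Then, from the inside out, replace each existential restriction by a fresh auxiliary name and add two CIs that define this name. Let $\Tmc_1$ be the result. Its models are the definitional expansions of the models of $\Tmc_0$, so Lemma~\ref{l:T0} also holds for $\Tmc_1$. Moreover, the one-element interpretation in which all concept and role names are empty is a model of $\Tmc_1$.

We now apply the hiding technique of \cite{LW17}. For each auxiliary name $A$, take fresh symbols $r_A,s_A,M_A$ and let $H_A=\forall r_A.\exists s_A.\neg M_A$. The TBox $\Tmc_L$ is obtained from $\Tmc_1$ by replacing every auxiliary $A$ with $H_A$ and adding
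\begin{equation}\label{e:trees}
 \top\sqsubseteq\exists r_A.\top\sqcap\exists s_A.M_A .
\end{equation}
It has depth three. For an interpretation $\Jmc$, let $\Jmc^+$ be obtained by attaching to every element a fresh copy of the same infinite tree. In this tree, every node, including the root, has for each auxiliary $A$ one new $r_A$-successor and one new $s_A$-successor. The latter is in $M_A$, and the new nodes have no other labels.

\begin{lemma}\label{l:hide}
$\Tmc_L$ is materializable. An ABox $\Amc$ is consistent with $\Tmc_L$ iff it is legal. In that case, for all PEQs $q$ and all $\vec a$ from $\Ind(\Amc)$,
\[
 \Tmc_L,\Amc\models q(\vec a)\quad\text{iff}\quad\Amc[R_L(\Amc)]^+\models q(\vec a).
\]
\end{lemma}

\begin{proof}
ABoxes that are not legal are inconsistent with (T1). Let $\Amc$ be legal and $\Jmc=\Amc[R_L(\Amc)]$. It suffices to show that $\Jmc^+$ maps homomorphically into every model of $\Tmc_L$ and $\Amc$, and that some such model $\Kmc$ maps homomorphically into $\Jmc^+$, in both cases fixing $\Ind(\Amc)$. Then $\Kmc$ is a materialization.

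Let $\Imc$ be a model of $\Tmc_L$ and $\Amc$. Interpreting each auxiliary $A$ as $H_A^\Imc$ gives a model of $\Tmc_1$ with the same visible symbols. By Lemma~\ref{l:T0}~(1), $\Jmc$ maps into $\Imc$. The homomorphism extends to $\Jmc^+$ by \eqref{e:trees}.

To construct $\Kmc$, let $\Jmc'$ be the model of $\Tmc_1$ from Lemma~\ref{l:T0}~(2). Start with $\Jmc^+$. For each auxiliary $A$, give an extra unlabeled $s_A$-successor to
\begin{itemize}
\item every element of $\Jmc$, and
\item the new $r_A$-successor of every $d\in A^{\Jmc'}$.
\end{itemize}
Attach a copy of the infinite tree to each extra element.

We have $H_A^\Kmc=A^{\Jmc'}$. Indeed, if $d\in A^{\Jmc'}$, then all $r_A$-successors of $d$, including those given by $\Amc$, have an extra $s_A$-successor. For any other element $d$ of $\Kmc$, the new $r_A$-successor of $d$ has only one $s_A$-successor, which is in $M_A$.

No edges for visible roles have been added. Hence the functionality assertions hold, and the translated CIs of $\Tmc_1$ hold at all elements of $\Jmc$. The remaining elements have no visible edges or labels and satisfy no $H_A$. They satisfy these CIs because the empty one-element interpretation is a model of $\Tmc_1$. Thus $\Kmc$ is a model of $\Tmc_L$ and $\Amc$. It maps into $\Jmc^+$ by sending each extra $s_A$-successor, with its tree, to the new $s_A$-successor of the same element in $\Jmc^+$.
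\end{proof}

\subsection{Queries of Bounded Size}

The outcome of a computation now shows only in the presence of a ray. We prove that a small query cannot detect a ray if the ABox contains a sufficiently long initial part of it.

\begin{lemma}\label{l:shield}
Let $R\subseteq R'\subseteq\Ind(\Amc)$ and assume that $\Amc\models q_k(a)$ for all $a\in R'\setminus R$. Then every $k$-PEQ has the same answers from $\Ind(\Amc)$ in $\Amc[R]^+$ and in $\Amc[R']^+$.
\end{lemma}

\begin{proof}
$\Amc[R]^+$ is a subinterpretation of $\Amc[R']^+$. It is thus enough to map the subinterpretation induced by any set $S$ of at most $k$ elements of $\Amc[R']^+$ homomorphically into $\Amc[R]^+$, fixing the elements that already belong to $\Amc[R]^+$.

Let $a\in R'\setminus R$, let $d_1,d_2,\dots$ be its ray, and let $b_1,\dots,b_k$ be a path that witnesses $\Amc\models q_k(a)$. Let $U$ consist of the $d_i$ and the trees attached to them. Consider a connected component $S'$ of $S\cap U$. The indices $i$ such that $S'$ meets the tree rooted at $d_i$ form an interval $[i_0,i_1]$ with $i_1-i_0<k$. Map $S'$ by sending $d_i$ to $b_{i-i_0+1}$, and the tree attached to $d_i$ to the tree attached to $b_{i-i_0+1}$. This preserves all labels and edges within $S'$. The only edge between $U$ and its complement is $r(a,d_1)$. It is preserved as well, since $d_1\in S'$ implies $i_0=1$.
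\end{proof}

\begin{lemma}\label{l:rewrite}
For every $k$-PEQ $q$, there is a positive existential formula $\varphi_q$ with equality, over the symbols of $q$ and one additional unary symbol, such that for all legal $\Amc$ and all $R$ with $R_{L_k}(\Amc)\subseteq R\subseteq R_L(\Amc)$,
\[
 \Tmc_L,\Amc\models q(\vec a)\quad\text{iff}\quad(\Amc,R)\models\varphi_q(\vec a).
\]
\end{lemma}

\begin{proof}
Every $a\in R_L(\Amc)\setminus R$ has an $r$-successor whose input begins with $1^k$. The bottom row of its grid witnesses $\Amc\models q_k(a)$. By Lemmas~\ref{l:hide} and~\ref{l:shield}, the left-hand side is therefore equivalent to $\Amc[R]^+\models q(\vec a)$.

This last condition makes sense for all finite structures $(\Amc,R,\vec a)$. It depends only on $R$ and the symbols of $q$, and it is preserved under homomorphisms. If it holds, then it holds for a substructure with at most $k$ elements, because every element of $\Amc[R]^+$ is an individual or lies in the part attached to a single individual. Let $\varphi_q$ be the disjunction of the canonical conjunctive queries of the finitely many structures with at most $k$ elements that satisfy the condition.
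\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
$\Tmc_L$ was constructed effectively, and it is materializable by Lemma~\ref{l:hide}. For $|w|=n$, let
\[
 \Amc_w=\Gmc_{p(n),t(n)}\cup\{r(a_0,(1,0))\}\cup\{X((i,0))\mid w_i=1\}.
\]

(1) $\Amc_w$ is legal and $(1,0)$ has input $w$. If $w\in L$, then $R_L(\Amc_w)=\{a_0\}$ and the ray satisfies $q_k(a_0)$. Otherwise $R_L(\Amc_w)=\emptyset$, and $\Amc_w^+\models q_k(a_0)$ iff $w$ begins with $1^k$. Now apply Lemma~\ref{l:hide}.

(2) If $\Amc$ is not legal, accept. Otherwise compute the inputs of all individuals, determine $R=R_{L_k}(\Amc)$ with the oracle, and evaluate $\varphi_q$.

(3) Let $R$ be the set of all $a$ such that, for some $w\in L_k$, a homomorphism from $\Amc_w$ to $\Amc$ maps $a_0$ to $a$. Since $L_k$ is finite, $R$ is defined by a finite disjunction of CQs. In a legal ABox, such a homomorphism exists iff $a$ has an $r$-successor with an input $w'\geq w$. By monotonicity, $R_{L_k}(\Amc)\subseteq R\subseteq R_L(\Amc)$. Substitute the definition of $R$ into $\varphi_q$, and add as a disjunct a UCQ$^{\neq}$ sentence stating that the ABox is not legal.
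\end{proof}

\section{Query Evaluation in \ALCF\ $=$ $\Sigma^0_2$ Ideals}

We use Theorem~\ref{t:main} to determine all possible complexities of \ALCF- and \ALCFI-TBoxes. Fix a standard enumeration of the clocked nondeterministic machines. Let $p_i$ be the clock of the $i$-th machine and $C_i$ the complement of its language.

\begin{definition}
The \emph{spectrum} of a TBox $\Tmc$ is
\[
 \Spec(\Tmc)=\{K\in\coNP\mid K\leq_T\eval(\Tmc,q)\text{ for some PEQ }q\}.
\]
An \emph{ideal} is a non-empty class $\mathfrak I\subseteq\coNP$ that is closed under $\oplus$ and, within \coNP, downward closed under $\leq_T$. It is a \emph{$\Sigma^0_2$ ideal} if $\{i\mid C_i\in\mathfrak I\}$ is in $\Sigma^0_2$.
\end{definition}

Call a sequence $K_0,K_1,\dots$ of binary languages \emph{uniform} if $\{1^j0v\mid v\in K_j\}\in\coNP$. Let $K_{<k}=K_0\oplus\cdots\oplus K_{k-1}$, with $K_{<0}=\emptyset$. We first remove the monotonicity assumption by the familiar device of slice functions.

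\begin{lemma}\label{l:family}
For every uniform sequence $K_0,K_1,\dots$, one can effectively construct a materializable \ALCF-TBox $\Tmc$ of depth three such that for all $k\geq1$:
\begin{enumerate}
\item each $K_j$ with $j<k$ is polynomial time many-one reducible to $\eval(\Tmc,q_k)$;
\item $\eval(\Tmc,q)\leq_TK_{<k}$ for every $k$-PEQ $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar z$ denote the bitwise complement of $z$. Let $L$ consist of all words with more ones than zeros and of all words $z\bar z$ with $z=1^j0v$ and $v\in K_j$. Then $L\in\coNP$. It is monotone, since changing a zero to a one in a word of $L$ gives a word with more ones than zeros. Take $\Tmc=\Tmc_L$.

If $j<k$ and $z=1^j0v$, then $z\bar z$ does not begin with $1^k$. So $v\in K_j$ iff $\Tmc,\Amc_{z\bar z}\models q_k(a_0)$, which proves (1). Point~(2) follows from $L_k\leq_TK_{<k}$.
\end{proof}

\begin{theorem}\label{t:ideal}
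For every class $\mathfrak I\subseteq\coNP$, the following are equivalent:
\begin{enumerate}
\item $\mathfrak I$ is the spectrum of an \ALCFI-TBox;
\item $\mathfrak I$ is the spectrum of a materializable \ALCF-TBox of depth three;
\item $\mathfrak I$ is a $\Sigma^0_2$ ideal.
\end{enumerate}
In Point~(2), one can require that every member of $\mathfrak I$ reduces to the evaluation of a path query.
\end{theorem}

\begin{proof}
(2) $\Rightarrow$ (1) is trivial. For (1) $\Rightarrow$ (3), note that $C_i\in\Spec(\Tmc)$ iff there are a PEQ $q$ and a clocked oracle machine that, with oracle $\eval(\Tmc,q)$, agrees with $C_i$ on all inputs. This is a $\Sigma^0_2$ condition by Fact~\ref{f:dec}. Clearly $\Spec(\Tmc)$ is non-empty and downward closed.

For closure under joins, let $q(v_1,\dots,v_n)$ and $q'(v_1,\dots,v_{n'})$ be PEQs. With fresh concept names $F_i,F_i'$, put
\[
 q^*=\exists v_0\cdots v_n\Big(q\wedge\bigwedge_{0\leq i\leq n}F_i(v_i)\Big)\ \vee\
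 \exists v_0\cdots v_{n'}\Big(q'\wedge\bigwedge_{0\leq i\leq n'}F'_i(v_i)\Big).
\]
Given an instance $\Amc,b_1,\dots,b_n$ of $\eval(\Tmc,q)$, first replace all occurrences of the fresh names in $\Amc$ by an unrelated name. Then choose any $b_0\in\Ind(\Amc)$ and add $F_i(b_i)$ for $0\leq i\leq n$. Since $\Tmc$ does not mention the fresh names, a countermodel can interpret them minimally. Hence the resulting ABox entails $q^*$ iff $\Tmc,\Amc\models q(b_1,\dots,b_n)$. The same works for $q'$, so both problems reduce to $\eval(\Tmc,q^*)$.

For (3) $\Rightarrow$ (2), let $C_i\in\mathfrak I$ iff $\exists e\forall n\,\theta(i,e,n)$, with $\theta$ decidable. For $j=\langle i,e\rangle$, let $K_j$ consist of the words $1^{p_i(|v|)}0v$ such that $v\in C_i$ and the search for an $n$ with $\neg\theta(i,e,n)$ does not stop within $|v|$ steps. The padding leaves time for a universal simulation, so the sequence is uniform. If $\forall n\,\theta(i,e,n)$, then $K_j$ and $C_i$ are reducible to each other. Otherwise $K_j$ is finite. Thus all $K_j$ are in $\mathfrak I$, and every member of $\mathfrak I$ reduces to some $K_j$. As $\mathfrak I$ is an ideal, the TBox from Lemma~\ref{l:family} has spectrum $\mathfrak I$, and path queries suffice.
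\end{proof}

By the dichotomies of \cite{LW17}, the spectrum of an \ALCI-TBox or of an \ALCFI-TBox of depth one is \PTime\ or \coNP. In \ALCF, it need not even have a greatest degree.

\begin{theorem}[No Hardest Query]\label{t:nohardest}
If $\PTime\neq\NP$, then there is a materializable \ALCF-TBox $\Tmc$ of depth three such that for every PEQ $q$, there is a $k$ with $\eval(\Tmc,q)\leq_T\eval(\Tmc,q_k)$ and $\eval(\Tmc,q_k)\not\leq_T\eval(\Tmc,q)$.
\end{theorem}

\begin{proof}
We construct a uniform sequence with $K_j\not\leq_TK_{<j}$ for all $j$. This suffices: for the TBox from Lemma~\ref{l:family} and any $j$-PEQ $q$, we have
\[
 \eval(\Tmc,q)\leq_TK_{<j}\leq_TK_{<j+1}\leq_T\eval(\Tmc,q_{j+1}),
\]
and the middle reduction cannot be reversed.

Let $U$ be \coNP-complete and let $M_0,M_1,\dots$ be the clocked deterministic oracle machines. We define numbers $0=n_0<n_1<\cdots$ and put
\[
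 K_j=\{v\in U\mid n_s\leq|v|<n_{s+1}\text{ for some $s$ of the form }\langle j,i\rangle\}.
\]
Stage $s=\langle j,i\rangle$ receives $n_0,\dots,n_s$. It computes the finite set $F$ obtained by restricting $K_0,\dots,K_{j-1}$ to words shorter than $n_s$ and taking the join. It then searches for a word $v$ with $|v|\geq n_s$ on which $M_i^F$ disagrees with $U$. Such a word exists because $U\notin\PTime$. Let $n_{s+1}$ be $n_s+1$ plus the number of steps taken by the stage.

Then $n_{s+1}$ exceeds $|v|$ and the lengths of all oracle calls of $M_i^F$ on $v$. The languages $K_0,\dots,K_{j-1}$ contain no word with length in $[n_s,n_{s+1})$. So $M_i$ behaves on $v$ with oracle $K_{<j}$ as it does with $F$. Since $K_j$ agrees with $U$ on $v$, the machine $M_i$ does not reduce $K_j$ to $K_{<j}$.

Given $n$, the $s$ with $n_s\leq n<n_{s+1}$ is found by running at most $n+1$ stages for at most $n$ steps each. Hence the sequence is uniform.
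\end{proof}

\section{Tractable TBoxes without a Uniform Exponent}\label{s:exp}

Spectra do not distinguish between tractable TBoxes. We now show that the complexity of queries can also grow without bound inside \PTime. For arbitrary CQs this is expected even with the empty TBox, because CQs can describe cliques. The point is that it happens for paths. For comparison, the rewritings of ELIQs that \cite{LW17} constructs for all unraveling tolerant TBoxes, including Horn-\ALCFI-TBoxes and materializable \ALCFI-TBoxes of depth one, have at most three variables per rule.

\begin{theorem}\label{t:exp}
There is a materializable \ALCF-TBox $\Tmc$ of depth three that is Datalog$^{\neq}$-rewritable and has the following properties.
\begin{enumerate}
\item There is an $\varepsilon>0$ such that, for all large $k$, every Datalog$^{\neq}$-rewriting of $(\Tmc,q_k)$ has a rule with at least $\varepsilon k$ variables.
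\item Under ETH, there is an $\varepsilon>0$ such that, for all large $k$, $\eval(\Tmc,q_k)$ cannot be decided in time $O(|\Amc|^{\varepsilon k})$.
\item Deciding $\Tmc,\Amc\models q_k(a)$ with parameter $k$ is co-W[1]-hard.
\end{enumerate}
\end{theorem}

We rely on the well-known translation of Datalog$^{\neq}$ into monotone circuits \cite{ACY91}.

\begin{lemma}\label{l:circuit}
If $(\Tmc_L,q_k)$ has a Datalog$^{\neq}$-rewriting with at most $v$ variables per rule, then the set of $w\in\{0,1\}^n$ with $\Tmc_L,\Amc_w\models q_k(a_0)$ has a monotone circuit of size $O(N^{2v})$, where $N=|\Ind(\Amc_{0^n})|$.
\end{lemma}

\begin{proof}
All these ABoxes have the same individuals. There are $O(N^v)$ ground instances of rules, so the fixed point is reached after $O(N^v)$ rounds. Each round is computed by $O(N^v)$ monotone gates. The assertions $X(c_i)$ are the inputs. All other assertions and all equalities and inequalities are constants.
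\end{proof}

We identify a graph $G$ on $\{1,\dots,m\}$ with its adjacency word of length $\binom m2$, and consider words $uG$ with $u\in\{0,1\}^m$. The length of $uG$ determines $m$. Let $\kappa(u)$ be the number of leading ones of $u$, and let $\alpha(G)$ be the size of a largest independent set in $G$.

\begin{proof}[Proof of Theorem~\ref{t:exp}]
The language $L=\{uG\mid\alpha(G)<\kappa(u)\}$ is monotone and in \coNP. Let $\Tmc=\Tmc_L$.

\smallskip
\emph{Rewritability.} Let $q$ be a $k$-PEQ. Let $R$ be the set of individuals with an $r$-successor whose input $uG$ satisfies $\alpha(G)<\min(\kappa(u),k)$. Then $R_{L_k}(\Amc)\subseteq R\subseteq R_L(\Amc)$. By Lemma~\ref{l:rewrite}, and since illegality is expressible in UCQ$^{\neq}$, it suffices to define $R$ in Datalog on legal ABoxes.

By Lemma~\ref{l:grid}, (T3) yields a Datalog definition of the origins of grids. We carry the origin as an extra argument in all further relations. The bottom row of its grid is a successor structure whose first and last elements are marked by $B_{\hat x}$ and $B_x$. On a successor structure with first and last element, every polynomial time relation on positions is definable in Datalog \cite{Pap85}. We can therefore test that the width is $\ell=p(n)$ with $n=m+\binom m2$ for some $m\geq1$. We can also define the position $m$, the relation that links two vertices to the position of their adjacency bit, and the fixed-length tuple of positions that represents $t(n)$ in base $\ell$. To test that the height is $t(n)$, we walk up the left column and increment such a tuple.

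It remains to express that for some $s\leq\min(k,m)$, the first $s$ positions are in $X$ and every $s$-tuple of vertices has two entries that are equal or adjacent. For each fixed $s$, the universal quantifier is expressed by recursion along the lexicographic successor relation on $s$-tuples. The name $X$ is used only positively.

\smallskip
\emph{Lower bounds.} For $m>s\geq3$ and $w=1^s0^{m-s}G$, Theorem~\ref{t:main} gives
\begin{equation}\label{e:is}
 \Tmc,\Amc_w\models q_{s+1}(a_0)\quad\text{iff}\quad G\text{ has no independent set of size }s.
\end{equation}
The ABox $\Amc_w$ can be constructed in time $O(m^c)$, for a constant $c\geq2$ that does not depend on $s$. The condition $m>s$ can always be met by adding vertices adjacent to all others. As the independent set problem is W[1]-hard \cite{DF95}, this proves (3).

For (1), take a rewriting of $(\Tmc,q_{s+1})$ with at most $v$ variables per rule. By Lemma~\ref{l:circuit}, the right-hand side of \eqref{e:is} has monotone circuits of size $O(m^{2cv})$. The dual circuits, obtained by exchanging $\wedge$ with $\vee$ and $0$ with $1$, decide the existence of a clique of size $s$. Fact~\ref{f:clique} yields $v\geq(s-1)/(2c)$.

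For (2), ETH implies that for some $\eta>0$, 3-colorability of graphs with $N$ vertices cannot be decided in time $O(2^{\eta N})$ \cite{IPZ01}. We use the standard reduction to independent sets. Split the vertices into $s$ blocks of size at most $\lceil N/s\rceil$. Let the vertices of $G$ be the proper 3-colorings of single blocks. Join two of them if they belong to the same block or if their union is not a proper coloring. Then $G$ has $O(3^{N/s})$ vertices for fixed $s$, and it has an independent set of size $s$ iff the given graph is 3-colorable. An $O(|\Amc|^e)$ algorithm for $\eval(\Tmc,q_{s+1})$, with $e\geq1$, thus decides 3-colorability in time $3^{ceN/s}N^{O(1)}$. It follows that $e\geq\eta s/(2c)$.
\end{proof}

\section{Uniform Exponents in \ALC\ and \ALCI}

We show that tractable TBoxes without functional roles cannot have Property~(2) of Theorem~\ref{t:exp}. The reduction to constraint satisfaction problems (CSPs) in \cite{BtCLW14,LW17} does not give this directly, because its templates grow with the query. We use materializability to keep the domain of each variable bounded.

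For a finite relational structure $\Bmc$ with finite signature, $\mathsf{CSP}(\Bmc)$ is the problem to decide whether a given structure maps homomorphically to $\Bmc$. A \emph{Siggers operation} is an operation $\sigma$ of arity four that satisfies $\sigma(a,b,c,a)=\sigma(b,a,b,c)$ for all $a,b,c$. The CSP dichotomy theorem can be stated as follows.

\begin{fact}[\cite{Bul17,Zhu17}, with \cite{BJK05,Sig10,KMM14}]\label{f:csp}
If some Siggers operation preserves all relations of $\Bmc$, then $\mathsf{CSP}(\Bmc)\in\PTime$. Otherwise, $\mathsf{CSP}(\Bmc)$ is \NP-complete.
\end{fact}

\begin{theorem}\label{t:alci}
For every tractable \ALCI-TBox $\Tmc$, there are a constant $c$ and a computable function $f$ such that $\Tmc,\Amc\models C(a)$ can be decided in time $f(C)\cdot|\Amc|^c$, given an ELIQ $C$, an ABox $\Amc$, and $a\in\Ind(\Amc)$.
\end{theorem}

\begin{proof}
We may assume that $\Tmc$ has a model. List the subconcepts of $C$ as $D_1,\dots,D_m=C$, each after its own subconcepts. Let $\mathsf{cl}_0$ be the set of subconcepts of $\Tmc$ and $\mathsf{cl}_i=\mathsf{cl}_0\cup\{D_1,\dots,D_i\}$. An \emph{$i$-type} is the set of concepts from $\mathsf{cl}_i$ satisfied by an element of some model of $\Tmc$.

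Let $\Bmc_i$ be the following computable structure on the $i$-types. A concept name in $\mathsf{cl}_i$ holds for the types that contain it. A role name occurring in $\mathsf{cl}_i$ holds for the pairs of types realized along an edge for that role in some model of $\Tmc$. For $j\leq i$, there are also the unary relations $P_j=\{t\mid D_j\in t\}$ and $\bar P_j=\{t\mid D_j\notin t\}$.

An assignment of $i$-types to $\Ind(\Amc)$ is realized in a model of $\Tmc$ and $\Amc$ iff it is a homomorphism to $\Bmc_i$ for the concept and role names in $\mathsf{cl}_i$. For the `if' direction, take the disjoint union of models realizing the assigned types and add the assertions of $\Amc$. An induction on concepts shows that no type changes.

If $\PTime=\NP$, the theorem follows, since the resulting homomorphism problem is in \NP\ even with $\Bmc_m$ as part of the input. So assume $\PTime\neq\NP$. By Fact~\ref{f:mat}, $\Tmc$ is materializable.

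\medskip\noindent
{\bf Claim 1.} Each $\Bmc_i$ is preserved by a Siggers operation $\sigma_i$.

\smallskip\noindent
An instance of $\mathsf{CSP}(\Bmc_i)$ asks for a model of $\Tmc$ and an ABox that satisfies additional conditions $D_j(b)$ and $\neg D_j(b)$. Replace each positive condition by a fresh copy of the tree-shaped ABox for $D_j$ with root $b$. By materializability, the instance has a solution iff the resulting ABox is consistent with $\Tmc$ and does not entail $D_j(b)$ for any of the conditions $\neg D_j(b)$. Consistency is non-entailment of a fresh concept name. All these tests are therefore in \PTime, and Claim~1 follows from Fact~\ref{f:csp}. An operation $\sigma_i$ can be found by exhaustive search.

\medskip
Let $d=2^{|\mathsf{cl}_0|+1}$. A \emph{sort} is a set $\{1,\dots,d'\}$ with $1\leq d'\leq d$ together with a Siggers operation on it. Let $\Umc$ be the structure whose domain is the disjoint union of all sorts. It has a unary relation for each sort. For each ordered pair of sorts, it has all binary relations between them that are closed under the two operations, applied componentwise. This is the usual multi-sorted construction; Takhanov \cite{Tak17} uses Siggers operations as sorts in a similar way. Note that $\Umc$ is finite and depends only on $\Tmc$.

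\medskip\noindent
{\bf Claim 2.} $\mathsf{CSP}(\Umc)\in\PTime$.

\smallskip\noindent
On four arguments from one sort, apply the operation of that sort. On all other arguments, return a fixed element. Both sides of the Siggers identity use the same three elements, so this defines a Siggers operation. It preserves the relations of $\Umc$ because each of their coordinates lies within one sort. Now apply Fact~\ref{f:csp}.

\medskip
The algorithm first tests consistency of $\Amc$, which is the fixed tractable problem $\mathsf{CSP}(\Bmc_0)$. If $\Amc$ is consistent, it computes the certain answers to $D_1,\dots,D_m$ in this order. To test $D_i(a)$, let $T_b$, for $b\in\Ind(\Amc)$, be the set of $i$-types $t$ such that
\begin{itemize}
\item $t$ contains the concept names from $\mathsf{cl}_i$ asserted for $b$;
\item for all $j<i$, we have $D_j\in t$ iff $\Tmc,\Amc\models D_j(b)$;
\item if $b=a$, then $D_i\notin t$.
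\end{itemize}
Then $\Tmc,\Amc\not\models D_i(a)$ iff some homomorphism to $\Bmc_i$ maps each $b$ into $T_b$. For the `only if' direction, use the types in a materialization.

A type in $T_b$ is determined by its restriction to $\mathsf{cl}_0\cup\{D_i\}$, so $|T_b|\leq d$. Each $T_b$ is an intersection of unary relations of $\Bmc_i$ and hence closed under $\sigma_i$. The restrictions of the binary relations of $\Bmc_i$ to the sets $T_b\times T_{b'}$ are closed under $\sigma_i$ as well. If some $T_b$ is empty, there is no homomorphism. Otherwise, identifying each $(T_b,\sigma_i)$ with a sort turns the test into an instance of $\mathsf{CSP}(\Umc)$ of size $O(|\Amc|)$. There are $m\cdot|\Ind(\Amc)|$ tests, and the time bound follows from Claim~2.
\end{proof}

\section{Degrees of Undecidability in \ALCF}

The reduction from finite tiling in \cite{LW17} shows that materializability of \ALCF-TBoxes is $\Pi^0_1$-hard, and likewise tractability and (monadic) Datalog$^{\neq}$-rewritability if $\PTime\neq\NP$. For materializability this is optimal, by its characterization in \cite{LW17} as a disjunction property and by Fact~\ref{f:dec}. We show that the other properties are two levels higher in the arithmetical hierarchy.

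\begin{theorem}\label{t:pi3}
The following holds for \ALCF-TBoxes and for \ALCFI-TBoxes.
\begin{enumerate}
\item Rewritability into UCQ$^{\neq}$, into monadic Datalog$^{\neq}$, and into Datalog$^{\neq}$ are each $\Pi^0_3$-complete.
\item If $\PTime\neq\NP$, then tractability is $\Pi^0_3$-complete.
\item If $\PTime\neq\NP$, then \coNP-hardness is $\Sigma^0_2$-complete.
\end{enumerate}
The reductions produce materializable \ALCF-TBoxes of depth three. The statements remain true if the properties are defined with CQs, ELIQs, or ELQs in place of PEQs.
\end{theorem}

\begin{proof}
Rewritability and tractability say that for every query, there is a rewriting or a clocked machine that is correct on all inputs. Being \coNP-hard says that there are a query and a clocked reduction from a fixed \coNP-complete problem that is correct on all inputs. The upper bounds thus follow from Fact~\ref{f:dec}.

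We treat the lower bounds in (1) and (2) together. Let $S\in\Pi^0_3$. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete, so there are uniformly enumerable sets $W_{e,j}$ with
\[
 e\in S\quad\text{iff}\quad W_{e,j}\text{ is finite for all }j\geq0 .
\]
Call $n$ an \emph{$(e,j)$-event} if a new element enters $W_{e,j}$ in step $n$ of its enumeration. Let $U$ be the \coNP-complete set of graphs $G$ with $\alpha(G)<m/2$, where $m$ is the number of vertices of $G$.

We use a total function $\tau$ with $\tau(n)\geq n$. For (1), let $\tau(n)=n$. For (2), let $\tau(n)$ be the running time of a procedure that finds and writes down, for every $i\leq n$, a graph with at least $n$ vertices on which the $i$-th clocked deterministic machine disagrees with $U$. The procedure terminates if $\PTime\neq\NP$, and the graphs it finds have at most $\tau(n)$ vertices.

Call $m$ \emph{$(e,j)$-active} if $n\leq m\leq\tau(n)$ for some $(e,j)$-event $n$. This can be checked in time polynomial in $e+j+m$, since no computation has to be followed for more than $m$ steps. With the notation of Section~\ref{s:exp}, let
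\[
 L^e=\{uG\mid G\in U\text{ and }|u|\text{ is $(e,j)$-active for some }j\leq\kappa(u)\}.
\]
This language is monotone, and a clocked nondeterministic machine for its complement is computable from $e$. Hence $\Tmc_e=\Tmc_{L^e}$ is computable from $e$.

Assume $e\in S$. If $uG\in L^e_k$, then $\kappa(u)<k$, so $|u|$ is $(e,j)$-active for some $j<k$. There are only finitely many such numbers. Thus every $L^e_k$ is finite. By Theorem~\ref{t:main}, $\Tmc_e$ is UCQ$^{\neq}$-rewritable, and so it has all the properties in (1) and (2).

Assume $e\notin S$ and fix $j$ with $W_{e,j}$ infinite. There are infinitely many $(e,j)$-events, and each is $(e,j)$-active. For every $(e,j)$-active $m>j$ and every graph $G$ with $m$ vertices,
\begin{equation}\label{e:active}
 \Tmc_e,\Amc_{1^j0^{m-j}G}\models q_{j+1}(a_0)\quad\text{iff}\quad G\in U.
\end{equation}

For (1), suppose that $(\Tmc_e,q_{j+1})$ has a Datalog$^{\neq}$-rewriting. By Lemma~\ref{l:circuit} and dualization, there is an integer $d\geq1$ such that, for infinitely many $m$, monotone circuits of size $O(m^d)$ decide whether a graph with $m$ vertices has a clique of size $\lceil m/2\rceil$. Let $s=d+2$. Keep the edges among $\lfloor m/2\rfloor$ vertices as inputs. Make $\lceil m/2\rceil-s$ further vertices adjacent to these and to each other, and leave the remaining $s$ vertices isolated. The resulting circuits decide the existence of a clique of size $s$ on $\lfloor m/2\rfloor$ vertices. For large $m$, this contradicts Fact~\ref{f:clique}.

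For (2), suppose that $\eval(\Tmc_e,q_{j+1})\in\PTime$. Then some clocked machine, say the $i$-th, decides the left-hand side of \eqref{e:active} for all graphs with more than $j$ vertices. Take an $(e,j)$-event $n>\max(i,j)$. By the choice of $\tau$, this machine disagrees with $U$ on a graph with $m$ vertices, where $n\leq m\leq\tau(n)$. As $m$ is $(e,j)$-active, this contradicts \eqref{e:active}.

For (3), let $S=\{e\mid\exists j\forall n\,\theta(e,j,n)\}$ with $\theta$ decidable. Given $e$, let $K_j$ consist of the $v\in U$ such that the search for an $n$ with $\neg\theta(e,j,n)$ does not stop within $|v|$ steps. Apply Lemma~\ref{l:family}. If $e\in S$, then some $K_j$ equals $U$, and $q_{j+1}$ is \coNP-hard. Otherwise all $K_j$ are finite. The TBox is then tractable, and hence not \coNP-hard.

In each reduction, tractability and rewritability were shown for all PEQs, while hardness and non-rewritability were witnessed by an ELQ. This gives the last statement of the theorem.
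\end{proof}

\section{Discussion}

For \ALCF\ and \ALCFI, we have characterized the complexities of TBoxes under polynomial time Turing reductions and found the exact degrees of undecidability of the main classification problems, assuming $\PTime\neq\NP$ in the case of tractability and \coNP-hardness. The quantification over queries is essential in both results. A tractable \ALCI-TBox has one exponent for all ELIQs, whereas under ETH a tractable \ALCF-TBox need not have one even for path queries. We mention three questions that our results do not answer.

\smallskip\noindent
(1) Which classes arise under many-one reductions? Our upper bound in Theorem~\ref{t:main} makes one oracle call for each grid in the ABox, and a query can combine the outcomes for many grids. A characterization would have to account for the resulting closure properties.

\smallskip\noindent
(2) Does $\PTime\neq\NP$ alone imply that some tractable TBox has no uniform exponent for ELIQs? Some assumption is needed for the TBox of Theorem~\ref{t:exp}, since its path queries have a common exponent if $\PTime=\NP$.

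\smallskip\noindent
(3) Our TBoxes have depth three. Hernich et al.\ \cite{HLPW17} prove non-dichotomy for some languages of depth two, in which concept names can be hidden only partially. We do not know whether these languages realize all $\Sigma^0_2$ ideals.

\end{document}
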